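\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hA}{\hat{\mathcal{A}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{An Elementary Error Analysis of the Randomized Block Krylov Method
for Tensor Train Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
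The TT-rBKI method of Yu, Feng, Chen, Cai and Qi computes a tensor train
approximation by randomized block Krylov iteration. Their main theorem asserts
that the error is within a factor $\sqrt{N-1}\,\eta$ of optimal, where $N$ is
the order of the tensor and $\eta$ is the $(2q+1)$-th root of an explicit
constant. The statement is false as printed: $\eta$ does not depend on the
confidence parameters, and the truncation step discards the higher Krylov
blocks. We correct these two points and give a short, self-contained proof of
the resulting theorem. The original $\eta$ is valid in mean square. When one of
its terms is multiplied by the confidence parameters, it is valid with at least
the probability originally claimed. The core of the proof is two applications
of the scalar Jensen inequality. Two examples show that neither correction can
be omitted.
\end{abstract}

\noindent\textbf{Keywords:} Tensor train decomposition, randomized algorithm,
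block Krylov iteration, Jensen's inequality

\noindent\textbf{MSC Classification:} 68W20, 15A18, 15A69

\section{Introduction}\label{sec:intro}

Large multiway data sets are often stored through low-rank approximations, and
the tensor train (TT) format \cite{Oseledets} does so at a cost linear in the
order $N$ when the ranks are bounded. The classical algorithm, TT-SVD,
truncates the singular value decomposition (SVD) of $N-1$ matrices in turn. Its
error is at most $\sqrt{N-1}$ times the optimal one.

These SVDs are expensive, and several authors have replaced them by the
randomized methods surveyed by Halko et al.\ \cite{HMT}. Huber et al.\
\cite{Huber} proved quasi-optimality for Gaussian sketches. Yu et al.\
\cite{Yu} introduced TT-rBKI, which uses $q$ steps of the block Krylov
iteration analyzed by Musco and Musco \cite{Musco}. Their main result
\cite[Theorem 4]{Yu} is a Frobenius-norm bound in which the loss due to
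randomization is raised to the power $1/(2q+1)$. Che et al.\ \cite{Che} later
treated TT power schemes through the extreme singular values of sub-Gaussian
matrices, and Yu, Pan, Jian and Cai \cite{Yu26} gave spectral-norm estimates for
a two-sided variant.

For matrices, the bounds of Halko et al.\ and of Tropp and Webber \cite{TW} with
this kind of exponent concern the spectral norm. The Frobenius-norm bounds of Gu
\cite{Gu} and Saibaba \cite{Saibaba} improve with $q$ through a singular value
gap, and the iteration count in \cite{Musco} depends on the dimension. Persson
et al.\ \cite{PMM} use concavity to transfer a near-optimal approximation of a
positive semidefinite matrix to its fractional powers. This is close in spirit
to our argument, but their theorems keep the approximation factor, whereas here
its root is needed.

The purpose of this paper is to prove the TT-rBKI bound by elementary means.
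\emph{The literal statement in \cite{Yu} is false, so what we prove is a
corrected statement.} We use the standard SVD truncation of \cite{Musco}, and
in the probability bound we insert a missing factor $ut$. The range of
parameters, the norm, the output rank, the factor $\sqrt{N-1}$ and the exponent
are all kept, and the success probability becomes independent of $N$. We know
of no earlier complete proof of this result.

The argument in \cite{Yu} quotes the power scheme theorem of \cite{HMT}. That
theorem rests on a perturbation bound for projectors, a comparison inequality
for Gaussian processes, and an estimate for the smallest singular value of a
Gaussian matrix. We need none of them, nor Gaussian concentration. One chain of
inequalities, \eqref{eq:chain} below, charges the error to the discarded
singular values one at a time. All that remains is to compute moments of a
scalar random variable, and for the mean-square bound its mean is enough.

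Section \ref{sec:pre} fixes notation and reviews the earlier bounds. Section
\ref{sec:main} contains the algorithm, the theorem and its proof. Section
\ref{sec:ex} gives the counterexamples, and Section \ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and basic operations}

We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of a
matrix $A$ and $A^\dagger$ for its pseudo-inverse. A Gaussian matrix has
independent $N(0,1)$ entries. Reshaping is column-major, ${\tt qr}(\cdot,0)$ is
the economy QR factorization without pivoting, and arithmetic is exact.

\begin{definition}[Matricization]
The $n$-th unfolding of $\cA\in\R^{I_1\times\cdots\times I_N}$ is the matrix
$\cA_{[n]}={\tt reshape}(\cA,[I_1\cdots I_n,\,I_{n+1}\cdots I_N])$.
\end{definition}

\begin{definition}[TT format \cite{Oseledets}]
Cores $\cQ_n\in\R^{r_{n-1}\times I_n\times r_n}$ with $r_0=r_N=1$ represent the
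tensor with entries $\cQ_1(:,i_1,:)\cdots\cQ_N(:,i_N,:)$. For
$\mathbf r=(r_1,\dots,r_{N-1})$, we write $\rank_{\rm TT}(\cB)\le\mathbf r$ if
$\rank\cB_{[n]}\le r_n$ for all $n<N$.
\end{definition}

\begin{definition}[Tail energy]
We put $\tau_{r+1}^2(A)=\sum_{j>r}\sigma_j^2(A)$. By the Eckart--Young theorem,
this is the minimum of $\|A-Z\|_F^2$ over matrices $Z$ of rank at most $r$.
\end{definition}

Throughout, $N\ge2$ and $1\le r_n\le\min\{r_{n-1}I_n,\,I_{n+1}\cdots I_N\}$, as
the algorithms require. We set
\[
r=\max_n r_n,\qquad s=r+p,\qquad
\varepsilon=\min_{\rank_{\rm TT}(\cB)\le\mathbf r}\|\cA-\cB\|_F,
\]
where the integer $p$ is the oversampling parameter.

\subsection{TT-SVD}

TT-SVD and its randomized variants perform the same sweep. Start with
$A_1=\cA_{[1]}$. For $n=1,\dots,N-1$, choose
$Q_n\in\R^{r_{n-1}I_n\times r_n}$ with orthonormal columns, and reshape
$Q_n^\top A_n$ into a matrix $A_{n+1}$ with $r_nI_{n+1}$ rows. The cores of the
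output $\hA$ are the reshaped matrices $Q_1,\dots,Q_{N-1},A_N$. The following
facts are standard, and we include their proof.

\begin{theorem}[See \cite{Oseledets,Huber}]\label{thm:sweep}
For any choice of the $Q_n$,
\[
\|\cA-\hA\|_F^2=\sum_{n=1}^{N-1}\|(I-Q_nQ_n^\top)A_n\|_F^2
\qquad\text{and}\qquad \tau_{r_n+1}(A_n)\le\varepsilon\quad(n<N).
\]
\end{theorem}

\begin{proof}
Let $F_0=1$, $H_n=\mathrm{Id}_{I_n}\otimes F_{n-1}$ and $F_n=H_nQ_n$. By
induction these matrices have orthonormal columns and $A_n=H_n^\top\cA_{[n]}$.
Since $\hA_{[N-1]}=F_{N-1}F_{N-1}^\top\cA_{[N-1]}$, the squared error is
$\|A_1\|_F^2-\|A_N\|_F^2=\sum_n(\|A_n\|_F^2-\|Q_n^\top A_n\|_F^2)$, which gives
the identity. If $\cB$ attains $\varepsilon$, then $H_n^\top\cB_{[n]}$ has rank
at most $r_n$ and lies within distance $\varepsilon$ of $A_n$.
\end{proof}

\subsection{Randomized TT-SVD}

For Gaussian sketches without iteration or truncation, $p\ge4$ and $t,u\ge1$,
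Huber et al.\ \cite{Huber} bound the error by
$\sqrt{N-1}\,\eta_{\rm H}\,\varepsilon$, where
\[
\eta_{\rm H}=1+t\sqrt{\frac{12r}{p}}+ut\,\frac{e\sqrt s}{p+1},
\]
with probability at least
\begin{equation}\label{eq:prob}
\big(1-5t^{-p}-2e^{-u^2/2}\big)^{N-1}.
\end{equation}
The base in \eqref{eq:prob} is understood to be nonnegative. Now define
\begin{equation}\label{eq:eta}
\eta_\theta=\Big[1+\sqrt{\frac r{p-1}}+\theta\,\frac{e\sqrt s}{p}\Big]^{\frac1{2q+1}}.
\end{equation}
Theorem 4 of \cite{Yu} asserts that the error of TT-rBKI is at most
$\sqrt{N-1}\,\eta_1\varepsilon$ with probability at least \eqref{eq:prob}. As
$\eta_1$ contains neither $t$ nor $u$, the bound would hold almost surely. The
argument given there applies \cite[Corollary 10.10]{HMT} to the summands in
Theorem \ref{thm:sweep}. However, that corollary controls an expected spectral
norm before truncation, and the summands are Frobenius norms after truncation.

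\section{Block Krylov Iteration for TT Approximation}\label{sec:main}

Algorithm \ref{alg:main} is Algorithm 3 of \cite{Yu} with one change. In Step
\ref{step:trunc}, the original keeps the first $r_n$ columns of $W$, while we
keep the best $r_n$ directions in its range, as in \cite{Musco}. We also put
$K=\Omega$ when $q=0$, since the list of blocks is then empty.

\begin{algorithm}[ht]
\caption{TT-rBKI \cite{Yu} with SVD truncation}\label{alg:main}
\begin{algorithmic}[1]
\Require $\cA\in\R^{I_1\times\cdots\times I_N}$, ranks $\mathbf r$, integers $p$ and $q$.
\Ensure The cores $\cQ_1,\dots,\cQ_N$ of $\hA$.
\State $A_1=\cA_{[1]}$.
\For{$n=1,\dots,N-1$}
\State Draw a new Gaussian matrix $\Omega\in\R^{I_{n+1}\cdots I_N\times(r_n+p)}$.
\State $K=[A_n^\top A_n\Omega,\dots,(A_n^\top A_n)^q\Omega]$.
\State $[U,\sim]={\tt qr}(K,0)$ and $[W,\sim]={\tt qr}(A_nU,0)$.
\State $Q_n=WC$, where $C$ holds $r_n$ leading left singular vectors of $W^\top A_n$.\label{step:trunc}
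\State Reshape $Q_n$ into $\cQ_n$, and $Q_n^\top A_n$ into $A_{n+1}$.
\EndFor
\State Reshape $A_N$ into $\cQ_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error bound of TT-rBKI, corrected]\label{thm:main}
Let $\cA\in\R^{I_1\times\cdots\times I_N}$, $p\ge4$ and $q\ge0$. The output of
Algorithm \ref{alg:main} satisfies the following bounds.
\begin{enumerate}
\item[(i)] In mean square,
\[
\big(\E\|\cA-\hA\|_F^2\big)^{1/2}
\le\sqrt{N-1}\,\Big(1+\frac r{p-1}\Big)^{\frac1{4q+2}}\varepsilon
\le\sqrt{N-1}\,\eta_1\varepsilon .
\]
\item[(ii)] For all $t,u\ge1$,
\[
\|\cA-\hA\|_F\le\sqrt{N-1}\,\eta_{ut}\,\varepsilon
\]
with probability at least $1-\max\{t^{-p},e^{-u^2/2}\}$, and hence with
probability at least \eqref{eq:prob}.
\item[(iii)] The original inequality
$\|\cA-\hA\|_F\le\sqrt{N-1}\,\eta_1\varepsilon$ holds with probability at least
$0.73$.
\end{enumerate}
\end{theorem}

The main step is a statement about one matrix. Let $R_{r,p}$ denote the random
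variable $1+\chi_r^2/\chi_{p+1}^2$, where the two chi-square variables are
independent.

\begin{lemma}\label{lem:matrix}
Let $A\in\R^{M\times L}$, $1\le r\le\min\{M,L\}$, $p,q\ge0$ and
$\alpha=1/(2q+1)$. Let $\Omega\in\R^{L\times(r+p)}$ be Gaussian. Almost surely,
the range of $(AA^\top)^qA\Omega$ contains a subspace $S$ of dimension at most
$r$ such that the orthogonal projector $P$ onto $S^\perp$ satisfies
\[
\|PA\|_F^2\le\sum_{j>r}\sigma_j^2(A)\,R_j^{\alpha},
\]
where each $R_j$ has the law of $R_{r,p}$.
\end{lemma}

\begin{proof}
Take a thin SVD $A=\sum_j\sigma_jx_jv_j^\top$. Put $V=[v_1,\dots,v_r]$,
$G=V^\top\Omega$ and $B=(AA^\top)^qA$. Then $AA^\top=(BB^\top)^\alpha$, and
$GG^\dagger=I$ almost surely. Define
\[
S=\range(B\Omega G^\dagger),\qquad E=B-B\Omega G^\dagger V^\top,
\]
so that $PB=PE$. The row
$x_j^\top E=\sigma_j^{2q+1}(v_j^\top-v_j^\top\Omega G^\dagger V^\top)$ vanishes
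for $j\le r$. For $j>r$ its squared length is $\sigma_j^{4q+2}R_j$, where
$R_j=1+\|v_j^\top\Omega G^\dagger\|^2$.

For a positive semidefinite $H$ and a unit vector $y$, Jensen's inequality in
an eigenbasis of $H$ gives $y^\top H^\alpha y\le(y^\top Hy)^\alpha$. Choose an
orthonormal basis $(y_k)$ of $S^\perp$ consisting of eigenvectors of
$PBB^\top P=PEE^\top P$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
\|PA\|_F^2&=\sum_k y_k^\top(BB^\top)^\alpha y_k
\le\sum_k(y_k^\top BB^\top y_k)^\alpha
=\sum_k\sigma_k(PE)^{2\alpha}\\
&\le\sum_k\sigma_k(E)^{2\alpha}
=\sum_j x_j^\top(EE^\top)^\alpha x_j
\le\sum_j\|x_j^\top E\|^{2\alpha}
=\sum_{j>r}\sigma_j^2R_j^\alpha .
\end{aligned}
\end{equation}
The first and last inequalities are Jensen's. The middle one holds because a
projection does not increase singular values. The equality after it computes
the trace of $(EE^\top)^\alpha$, whose range lies in the span of the $x_j$.

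For $j>r$, the Gaussian row $v_j^\top\Omega$ is independent of $G$. Thus
$R_j-1$ has the law of $\xi^\top(GG^\top)^{-1}\xi$, with $\xi\in\R^r$ Gaussian
and independent of $G$. By rotation invariance of $G$, this is the law of
$\|\xi\|^2[(GG^\top)^{-1}]_{11}$. The reciprocal of the last factor is the
squared distance from the first row of $G$ to the span of the other $r-1$ rows
in $\R^{r+p}$, which is $\chi^2_{p+1}$.
\end{proof}

The multiplication by $G^\dagger$ is a standard device \cite{HMT,BDM}, and the
last paragraph is the classical computation of Hotelling's distribution
\cite{Hotelling}. The two Jensen steps are instances of Peierls's trace
inequality, and the first is a trace analogue of \cite[Proposition 8.6]{HMT}.
The point of combining them is that each $\sigma_j^{4q+2}$ is brought back to
$\sigma_j^2$ before the sum over $j$ is taken, so neither a gap nor a dimension
appears.

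Part (i) of the theorem needs no further lemma. Parts (ii) and (iii) use
Markov's inequality in the following form.

\begin{lemma}\label{lem:tail}
Let $p\ge4$, and let $X\ge0$ satisfy $\E X^k\le\E R_{r,p}^k$ for all real
$k\ge1$. For $w\ge1+2/\sqrt p$,
\[
\Prob\{X>w^2s/p\}\le\min\big\{(\sqrt e/w)^p,\ e^{-p(1-1/w)^2}\big\}.
\]
\end{lemma}

\begin{proof}
The variable $1/R_{r,p}$ has the beta law with parameters $(p+1)/2$ and $r/2$.
Hence
\begin{equation}\label{eq:beta}
\E R_{r,p}^{\ell/2}=
\frac{\Gamma(\frac{s+1}2)\,\Gamma(\frac{p+1-\ell}2)}
     {\Gamma(\frac{s+1-\ell}2)\,\Gamma(\frac{p+1}2)}\qquad(0\le\ell<p+1).
\end{equation}
The function $\psi=(\log\Gamma)'$ is increasing and concave, and
$\int_x^{x+1}\psi=\log x$. Therefore $\psi(x)\le\log x\le\psi(x+\frac12)$. For
$2\le\ell<p$ it follows that
\[
\log\E X^{\ell/2}\le\frac12\int_0^\ell\log\frac{s+1-v}{p-v}\,dv
\le\frac12\int_0^\ell\log\frac{s}{p-v}\,dv,
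\]
the last step by concavity of the logarithm and $s+1-\ell/2\le s$. Take
$\ell=p(1-w^{-2})$. Since $w^2\ge1+4/\sqrt p$, we have
$\ell\ge4p/(\sqrt p+4)>2$. Markov's inequality gives
\[
\log\Prob\{X>w^2s/p\}\le\frac12\int_0^\ell\log\frac{p}{w^2(p-v)}\,dv
=-p\Big[\log w-\frac{1-w^{-2}}2\Big].
\]
The bracket is at least $\log w-\frac12$. With $y=1-1/w$ it also equals
$-\log(1-y)-y+y^2/2$, which is at least $y^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on the steps before step $n$, so that $A_n$ is fixed, and apply Lemma
\ref{lem:matrix} to $A_n$ with rank $r_n$. The range of $W$ contains that of
$A_n(A_n^\top A_n)^q\Omega$, and hence contains $S$. By the Eckart--Young
theorem for $W^\top A_n$, the range of $Q_n$ has the least projection error
among subspaces of $\range(W)$ of dimension at most $r_n$. In particular it does
at least as well as $S$.

Let $X_n$ be the average of the $R_j$, $j>r_n$, with weights proportional to
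$\sigma_j^2(A_n)$, and put $X_n=1$ if $\tau_{r_n+1}(A_n)=0$. By concavity of
$x^\alpha$,
\[
\|(I-Q_nQ_n^\top)A_n\|_F^2\le\sum_{j>r_n}\sigma_j^2(A_n)R_j^\alpha
\le\tau_{r_n+1}^2(A_n)\,X_n^\alpha .
\]
Let $X$ be the average of $X_1,\dots,X_{N-1}$. Theorem \ref{thm:sweep} and
concavity give
\begin{equation}\label{eq:master}
\|\cA-\hA\|_F^2\le(N-1)\,\varepsilon^2X^{\alpha}.
\end{equation}
For $k\ge1$, convexity of $x^k$ gives
$\E X_n^k\le\E R_{r_n,p}^k\le\E R_{r,p}^k$, because the weights in $X_n$ are
fixed by the conditioning and $r_n\le r$. By convexity again,
$\E X^k\le\E R_{r,p}^k$.

(i) We have $\E X^\alpha\le(\E X)^\alpha$ and $\E X\le\E R_{r,p}=1+r/(p-1)$.
Insert this in \eqref{eq:master}.

(ii) Put $c=2u/\sqrt p$ and $w=1+tc$ in Lemma \ref{lem:tail}. If $c\ge\sqrt e$,
then $(\sqrt e/w)^p\le t^{-p}$. If $c<\sqrt e$, then
\[
p\Big(1-\frac1w\Big)^2\ge\frac{pc^2}{(1+c)^2}\ge\frac{4u^2}{(1+\sqrt e)^2}
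\ge\frac{u^2}2 .
\]
So, with probability at least $1-\max\{t^{-p},e^{-u^2/2}\}$,
\begin{equation}\label{eq:final}
\sqrt X\le w\sqrt{\frac sp}\le1+\sqrt{\frac rp}+\frac{2ut\sqrt s}p
\le\eta_{ut}^{2q+1},
\end{equation}
and \eqref{eq:master} gives the claim.

(iii) Take $w=1+e/\sqrt p$. Then $w\sqrt{s/p}\le\eta_1^{2q+1}$ and
$p(1-1/w)^2\ge(2e/(2+e))^2>1.32$. The failure probability is at most
$e^{-1.32}<0.27$.
\end{proof}

\begin{remark}
Another natural correction of \cite[Theorem 4]{Yu} would replace $\eta_1$ by
$\eta_{\rm H}^{1/(2q+1)}$. That version also follows from \eqref{eq:final},
since $2/p\le e/(p+1)$ for $p\ge4$. Moreover, only the last Krylov block was
used. Theorem \ref{thm:main} therefore also holds for the subspace iteration
method TT-rSI of \cite{Yu} with SVD truncation.
\end{remark}

\section{Examples}\label{sec:ex}

We now show that each correction is needed even if the other is made. In both
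examples $N=2$, $r=1$, $p\ge4$ and $q\ge1$.

\subsection{The constant must depend on the confidence level}

\begin{example}
Fix any $\gamma\ge1$. Let $A=\operatorname{diag}(\sigma,qs,qs-1,\dots,1)$ with
$\sigma>\gamma\varepsilon$, where $\varepsilon^2=\sum_{j=1}^{qs}j^2$. Split the
last $qs$ coordinates into $s$ groups of size $q$, and let the columns of
$\Omega_0$ be the indicator vectors of these groups. At $\Omega=\Omega_0$, the
matrix $AK=[A^3\Omega,\dots,A^{2q+1}\Omega]$ has first row zero. Up to
permutations, its other rows form a block diagonal matrix of row-scaled
Vandermonde blocks with distinct nodes. Thus $AK$ has full column rank and range
$e_1^\perp$, so $\|(I-WW^\top)A\|_F=\sigma$.

By continuity, $\|(I-WW^\top)A\|_F>\gamma\varepsilon$ on a neighborhood of
$\Omega_0$, which has positive Gaussian measure. Hence no finite factor is valid
almost surely for all inputs, however $Q_1$ is chosen in the range of $W$. Since
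\eqref{eq:prob} tends to $1$ as $t,u\to\infty$, the factor cannot be independent
of $t$ and $u$.
\end{example}

\subsection{The truncation must be changed}

\begin{example}
Let $A=\operatorname{diag}(2,1)$, padded with zeros if desired, so that
$\varepsilon=1$. Under the printed rule $Q_1=W(:,1)$, the vector $Q_1$ is
parallel to $A^3\omega$, where $\omega$ is the first column of $\Omega$. Therefore
\[
\|(I-Q_1Q_1^\top)A\|_F^2=1+\frac{3\omega_2^2}{64\omega_1^2+\omega_2^2}.
\]
This exceeds $1$ almost surely and does not depend on $q$. For fixed $p$ and
$\theta$, however, $\eta_\theta\to1$ as $q\to\infty$. With the printed rule, all
three parts of Theorem \ref{thm:main} thus fail for large $q$.
\end{example}

\begin{remark}
Lemma \ref{lem:matrix} still gives a bound for the algorithm exactly as printed.
Let $q\ge1$, and let $\Omega'$ consist of the first $r_n$ columns of $\Omega$.
Since the QR factorizations are unpivoted, the range of $W(:,1{:}r_n)$ contains
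that of $A_nA_n^\top A_n\Omega'$. So the lemma applies at every step with $q=1$
and $p=0$. Theorem \ref{thm:sweep}, formula \eqref{eq:beta} and $\psi\le\log$
then give
\[
\E\|\cA-\hA\|_F^2\le(N-1)\,\varepsilon^2\,\E R_{r,0}^{1/3}
\le\frac{\Gamma(1/6)}{\sqrt\pi}\Big(\frac{r+1}2\Big)^{1/3}(N-1)\,\varepsilon^2 .
\]
\end{remark}

\section{Conclusion}\label{sec:con}

The error bound of \cite{Yu} fails as printed. With SVD truncation it holds in
mean square with its original constant, and with a factor $ut$ in one term it
holds with at least its original probability. The proof reduces the tensor error
to an average of chi-square ratios by Jensen's inequality, and then applies
Markov's inequality once. It does not use the lower Krylov blocks, so it does
not explain the advantage of TT-rBKI over TT-rSI reported in the experiments of
\cite{Yu}.

\begin{thebibliography}{99}

\bibitem{BDM} Boutsidis C, Drineas P, Magdon-Ismail M. Near-optimal
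column-based matrix reconstruction. SIAM Journal on Computing, 2014, 43(2):
687--717.

\bibitem{Che} Che M, Wei Y, Yan H. Randomized algorithms for computing the
tensor train approximation and their applications. arXiv:2405.07147, 2024.

\bibitem{Gu} Gu M. Subspace iteration randomization and singular value
problems. SIAM Journal on Scientific Computing, 2015, 37(3): A1139--A1173.

\bibitem{HMT} Halko N, Martinsson P G, Tropp J A. Finding structure with
randomness: Probabilistic algorithms for constructing approximate matrix
decompositions. SIAM Review, 2011, 53(2): 217--288.

\bibitem{Hotelling} Hotelling H. The generalization of Student's ratio. Annals
of Mathematical Statistics, 1931, 2(3): 360--378.

\bibitem{Huber} Huber B, Schneider R, Wolf S. A randomized tensor train singular
value decomposition. In: Compressed Sensing and its Applications. Springer,
2017: 261--290.

\bibitem{Musco} Musco C, Musco C. Randomized block Krylov methods for stronger
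and faster approximate singular value decomposition. Advances in Neural
Information Processing Systems, 2015, 28.

\bibitem{Oseledets} Oseledets I V. Tensor-train decomposition. SIAM Journal on
Scientific Computing, 2011, 33(5): 2295--2317.

\bibitem{PMM} Persson D, Meyer R A, Musco C. Algorithm-agnostic low-rank
approximation of operator monotone matrix functions. arXiv:2311.14023, 2023.

\bibitem{Saibaba} Saibaba A K. Randomized subspace iteration: Analysis of
canonical angles and unitarily invariant norms. arXiv:1804.02614, 2018.

\bibitem{TW} Tropp J A, Webber R J. Randomized algorithms for low-rank matrix
approximation: Design, analysis, and applications. arXiv:2306.12418, 2023.

\bibitem{Yu} Yu G, Feng J, Chen Z, Cai X, Qi L. A randomized block Krylov method
for tensor train approximation. arXiv:2308.01480, 2023.

\bibitem{Yu26} Yu G, Pan Y, Jian A, Cai X. A two-sided sketching algorithm for
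low-rank tensor train approximation. arXiv:2606.11603, 2026.

\end{thebibliography}
\end{document}
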